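# The Price of Participation Constraints in Max-Min Client Scheduling for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) server that assigns $N$ wireless channels to $U$ clients must learn which links are fast while collecting a prescribed share of updates from each client. Wei et al. modeled this task as a max-min matching bandit. They gave a regret bound proportional to $UN\log T$, assuming that their virtual queues stay below the reward gap. We remove this assumption and determine what the participation constraints cost. If the constraints occupy at most $B$ channels per round on average, then $UN$ can be replaced by
$$K=U+N^2+UB\ln(eN/B).$$
With known delivery probabilities, we obtain regret $O(\sqrt{KT\ln U})$ and gap-dependent regret $O(K\ln(UT)/\Delta)$, using a feasible policy in every round. With unknown delivery probabilities, a polynomial-time scheduler has regret and participation deficit $\widetilde O(\sqrt{KT})$ on every feasible instance. It needs neither Slater's condition nor knowledge of $B$. For all $U,N,B$ and large $T$, we prove a lower bound $\Omega(\sqrt{KT})$.

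## I. Introduction

In federated learning over a wireless network, a round lasts as long as its slowest upload. The server therefore prefers clients with fast processors and good channels, although it does not know in advance which these are. It also cannot rely on fast clients alone, since the model must reflect the data of slow ones.

Wei et al. [1] combined these requirements in a bandit problem. Each client receives a participating ratio $\beta_i$, computed from its data distribution and its differential privacy requirement. The server chooses max-min matchings using virtual queues and upper confidence bounds. The main guarantee [1, Theorem 4] bounds the regret against the best unconstrained matching by
$$\Delta_{\max}\left(\frac{4V^2N(U+2)\log T}{(\Delta_{\min}-Q_{\max}-\varepsilon)^2}+(2U+1)N\right).\tag{1}$$
Here $V$ is a tuning parameter, $\varepsilon$ is the precision of the matching routine, and $\Delta_{\min},\Delta_{\max}$ are the extreme reward gaps. The largest queue length must satisfy $Q_{\max}<\Delta_{\min}-\varepsilon$, so no client may ever fall one upload behind its share.

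For the unconstrained problem, the combinatorial UCB analysis of Chen et al. [2] gives regret $O(UN\ln T/\Delta_{\min})$ and $O(\sqrt{UNT\ln T})$. Decentralized max-min learning was studied by Bistritz et al. [3], Shi et al. [4] and Leshem [5]. Their bounds grow at least as fast as the number $UN$ of links.

Participation constraints have been handled by virtual queues in [6], [7]. Unknown constraints have been handled by optimistic linear programs [8] and, under Slater's condition, by primal-dual methods [9]. Summing one confidence width per link, as these methods do, leads to the order $\sqrt{UNT}$ for our problem. We know of no earlier bound that identifies how the regret depends on the amount of required participation.

This paper makes the following contributions.

- We show that any randomized schedule can be modified to explore many links at once, without lowering its value or losing required participation. This yields the dimension $K$ (Lemma 1).
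- We give schedulers with regret and deficit $\widetilde O(\sqrt{KT})$, for known and for unknown delivery probabilities (Theorems 1 and 2).
- We prove the lower bound $\Omega(\sqrt{KT})$, including the factor $\ln(eN/B)$ in $K$ (Theorem 3).
- We replace (1) by logarithmic bounds that involve none of $V$, $\Delta_{\max}$ and $Q_{\max}$ (Theorem 4).

Section II gives the model, and Section III gives the exploration bound. Section IV describes the schedulers, Section V states their guarantees, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Transmission Model

Let $U\ge\max\{N,2\}$, and let the horizon $T\ge2$ be known. A *link* $e=(i,j)$ joins client $i$ to channel $j$. A *matching* $a$ consists of $N$ links with distinct clients and distinct channels. We write $i\in a$ if $a$ uses client $i$.

In round $t$, link $e$ has a reward $r_e(t)\in[0,1]$ and a delivery indicator $y_e(t)\in\{0,1\}$, with means $\mu_e$ and $s_e$. In [1], a delay $d_e$ gives $r_e=\max\{1-d_e/d_{\max},0\}$, and $y_e=1$ when $d_e\le d_{\max}$. We assume only that the array of all these variables is i.i.d. across rounds.

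The server chooses a matching $a(t)$ and observes both variables on its links. Let $\mathbb 1_i(t)$ indicate that client $i$ is scheduled and its upload is delivered.

### B. Problem Formulation

As in the regret analysis of [1], the value of a matching is the smallest mean reward of a scheduled client:
$$f(a)=\min_{e\in a}\mu_e .$$
Let $a^\star$ maximize $f$. Put $\mu^\star=f(a^\star)$ and $\Delta_{\min}=\mu^\star-\max_{a\ne a^\star}f(a)$.

A *policy* $p$ is a distribution over matchings. Define
$$p_e=\mathbb P_{a\sim p}(e\in a),\qquad F(p)=\mathbb E_{a\sim p}f(a),\qquad g_i(p)=\sum_j s_{ij}p_{ij}.$$
For known ratios $\beta_i\in[0,1]$, the benchmark is
$$\mathrm{OPT}=\max_{p\in\mathcal F}F(p),\qquad \mathcal F=\{p: g_i(p)\ge\beta_i\text{ for all }i\}.$$
We assume throughout that $\mathcal F\neq\emptyset$. The regret and the participation deficit are
$$R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T f(a(t)),\qquad
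D_T=\mathbb E\max_i\Big[\beta_iT-\sum_{t=1}^T\mathbb 1_i(t)\Big]^+ .$$
The condition $D_T=o(T)$ is a finite-horizon form of constraint C4 in [1].

If $\mathrm{OPT}=\mu^\star$, then $R_T$ uses the same benchmark as (1). In general, a dual solution $\lambda$ of the linear program gives $R_T\ge-\|\lambda\|_1D_T$. Hence, if $\mathrm{OPT}<\mu^\star$, every scheduler with $D_T=o(T)$ has linear regret against $\mu^\star$. The two benchmarks therefore agree whenever the benchmark of (1) is attainable.

**Definition 1.** An instance has *load at most* $B\in[0,N]$ if
$$\min\Big\{N,\ \sum_{i:\beta_i>0}\frac{\beta_i}{\min_j s_{ij}}\Big\}\le B,$$
where division by zero gives $+\infty$. We set $K=U+N^2+UB\ln(eN/B)$, with the last term equal to zero when $B=0$.

The quantity $K$ increases with $B$ and is at most $3UN$. With reliable delivery, the load is $\sum_i\beta_i$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

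## III. Exploration Bound with Participation Constraints

To measure how well samples from a policy $q$ evaluate a policy $p$, define
$$W(p,q)=\mathbb E_{a\sim p}\max_{e\in a}\,(q_e+1/T)^{-1/2}.$$
Taking $q=p$ gives $W\le\sqrt{UN}$ by the Cauchy–Schwarz inequality. The next lemma improves this to order $\sqrt K$.

**Lemma 1.** *Suppose the load is at most $B$. For every policy $p$, there is a policy $q$ such that*
$$F(q)\ge F(p),\qquad g_i(q)\ge\min\{g_i(p),\beta_i\}\ \text{ for all } i,\qquad W(p,q)\le14\sqrt K .$$

*Proof:* See Appendix A. ∎

The idea is that a slow round can use its spare channels to sample the links of faster rounds at no cost. The construction depends on the unknown means, but our schedulers need only the existence of $q$.

We apply the lemma to two kinds of policy set $\mathcal P$ and loss $\Phi$. Let $v(p)=\max_i[\beta_i-g_i(p)]^+$.

- **Known delivery probabilities:** $\mathcal P=\mathcal F$ and $\Phi(p)=1-F(p)$.
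- **Threshold $\theta\le1$:** $\mathcal P$ contains all policies, and $\Phi(p)=\max\{\theta-F(p),v(p)\}$.

In both cases, $\Phi$ is convex with values in $[0,1]$. Write
$$\gamma(p)=\Phi(p)-\min_{\mathcal P}\Phi,\qquad \mathcal C_\epsilon=\{p\in\mathcal P:\gamma(p)\le\epsilon\}.$$

**Lemma 2.** *For every $\epsilon\ge0$, some $q\in\mathcal C_\epsilon$ satisfies $W(p,q)\le14\sqrt K$ for all $p\in\mathcal C_\epsilon$.*

*Proof:* If $p\in\mathcal C_\epsilon$, then the policy supplied by Lemma 1 also lies in $\mathcal C_\epsilon$. Thus $\max_p\min_qW(p,q)\le14\sqrt K$ over this compact convex set. The function $W$ is continuous, linear in $p$ and convex in $q$, so the minimax theorem exchanges the two operations. ∎

This use of the minimax theorem follows the policy elimination method of Dudík et al. [10].

## IV. Elimination Based Scheduling

### A. Policy Elimination

Algorithm 1 works in phases with accuracy $\epsilon_k=2^{-k}$, as in [11]. It takes confidence parameters $\delta_k\in(0,1]$, and we put $L_k=\ln(5UN/\delta_k)$. All our algorithms stop after $T$ rounds.

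**Algorithm 1 (policy elimination).** Set $\mathcal V_0=\mathcal P$. For $k=0,1,\dots$:

1. Choose $q\in\mathcal V_k$ for which $\omega_k=\max_{p\in\mathcal V_k}W(p,q)$ is within $1$ of its minimum.
2. Play $n_k=\lceil(48\omega_k/\epsilon_k)^2L_k\rceil$ independent draws from $q$.
3. Form $\widehat\Phi$ from the sample means of this phase, using $0$ for unsampled links.
4. Set $\mathcal V_{k+1}=\{p\in\mathcal V_k:\widehat\Phi(p)\le\min_{\mathcal V_k}\widehat\Phi+3\epsilon_k/8\}$.

Call a completed phase *accurate* if
$$|\widehat\Phi(p)-\Phi(p)|\le\frac{\epsilon_kW(p,q)}{16\,\omega_k}\quad\text{for all }p\in\mathcal P.\tag{2}$$

**Lemma 3.** *Given the past, and for any choice of $q$ and $\omega_k>0$, phase $k$ is inaccurate with probability at most $\delta_k$. If phases $0,\dots,k-1$ of Algorithm 1 are accurate, then*
$$\mathcal C_{\epsilon_k/2}\subseteq\mathcal V_k\subseteq\mathcal C_{\epsilon_k},\qquad \omega_k\le21\sqrt K .$$

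*Proof:* See Appendix B. ∎

### B. Unknown Delivery Probabilities

Without Slater's condition, a nearly feasible policy can have a value far above $\mathrm{OPT}$. We therefore search for $\mathrm{OPT}$ from above.

The routine $\mathrm{Test}(\theta,m)$ runs phases $0,\dots,m-1$ of Algorithm 1 afresh, with threshold $\theta$ and $\delta_k=T^{-2}$. It *rejects* as soon as a phase ends with $\min_{\mathcal V_k}\widehat\Phi>\epsilon_k/16$. Otherwise it *accepts* and returns a member of $\mathcal V_m$.

**Algorithm 2 (compensated search).** Set $u_0=1$, and let $p^{(0)}$ be any policy. For stages $m=1,2,\dots$:

1. Run $\mathrm{Test}(u_{m-1}-x\epsilon_m,m)$ for $x=1,2,4,\dots$ until a test accepts.
2. If $x>1$, bisect between the last rejected and the first accepted integer. This finds an accepted $x$ for which $x-1$ was rejected.
3. Set $u_m=u_{m-1}-(x-1)\epsilon_m$, and let $p^{(m)}$ be the policy returned for $x$.

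During stage $m$, follow each round of each test by one round drawn from $p^{(m-1)}$.

Doubling and bisection of thresholds also appear in [5]. Here, testing a threshold that is too low costs reward, and the interleaved rounds repay this cost.

### C. Variants for Logarithmic Regret

To obtain logarithmic regret with known delivery probabilities, we eliminate vertices of the polytope $\mathcal F$.

**Algorithm 3 (vertex elimination).** Run Algorithm 1 with $\mathcal V_0$ equal to the vertex set of $\mathcal F$, with $\omega_k=14\sqrt K$ and $\delta_k=T^{-2}$. Give a surviving vertex charge $0$, and give a vertex removed in phase $k'$ charge $\epsilon_{k'}$. Replace Step 1 by the following rule.

- Choose a mixture $q$ of vertices with mean charge at most $4\epsilon_k$ and $W(p,q)\le\omega_k$ for all $p\in\mathcal V_k$.
- Prefer such a mixture of charge zero, if there is one.
- If no mixture qualifies, use any surviving vertex.

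For $\beta=0$, the vertices are the matchings and the delivery probabilities are not needed. This special case starts our last scheduler.

**Algorithm 4 (combined scheduler).**

1. Run Algorithm 3 with $\beta=0$ until one matching survives or $\lfloor\sqrt T\rfloor$ rounds have passed.
2. If one matching survives, play it repeatedly. Stop when some client's deliveries in this step are more than $\sqrt T\ln^2(UT)$ below $\beta_i$ times the length of the step.
3. Run Algorithm 2 for the remaining rounds.

### D. Complexity Analysis

Algorithm 2 has a polynomial-time implementation when rewards have finite precision.

First, as long as all phases are accurate, $\mathcal V_k$ may be replaced by $\mathcal P$ throughout Step 4 of Algorithm 1. Indeed, let $p\notin\mathcal V_k$, so that $\gamma(p)>\epsilon_k/2$. Mix $p$, with weight $\epsilon_k/(2\gamma(p))$, with a minimizer of $\Phi$. The mixture lies in $\mathcal V_k$, so $W(p,q)\le2\gamma(p)\omega_k/\epsilon_k$. By (2),
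$$\widehat\Phi(p)\ge\min\Phi+\tfrac78\gamma(p)>\min_{\mathcal V_k}\widehat\Phi+\tfrac38\epsilon_k .$$
Hence $p$ is excluded anyway. The analysis of Algorithm 2 charges the whole horizon to any inaccuracy, so it covers this implementation. Each $\mathcal V_k$ is now described by linear inequalities in the link marginals and in the latest estimate of $F$.

Second, for links $e,e'$, consider the matchings that contain both and have no link with estimated mean below $\hat\mu_e$. They span a face of the bipartite matching polytope. Represent a policy by weights $w_{e,e'}$ and points in the correspondingly scaled faces. Its estimated value is $\sum w_{e,e'}\hat\mu_e$. The quantity $\max_{p\in\mathcal V_k}W(p,q)$ is then the value of a polynomial-size linear program with objective $\sum w_{e,e'}(q_{e'}+1/T)^{-1/2}$.

This value is a convex, $T^{3/2}$-Lipschitz function of the marginals of $q$. The ellipsoid method therefore performs Step 1 in polynomial time, and Birkhoff decomposition provides the samples. We make no efficiency claim for Algorithms 3 and 4.

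## V. Performance Evaluation

### A. Feasibility and Regret Bounds

We begin with known delivery probabilities, which include reliable delivery.

**Theorem 1.** *Suppose the delivery probabilities are known and the load is at most $B$. Algorithm 1 with $\delta_k=\min\{1,4^k/T\}$ uses a policy in $\mathcal F$ in every round, and*
$$R_T=O\big(\sqrt{KT\ln U}\big),\qquad D_T\le\sqrt{T\ln U}.$$

*Proof:* See Appendix B. ∎

The deficit here comes only from random fluctuation. The same dimension suffices when the constraints must be learned as well.

**Theorem 2.** *On every feasible instance with load at most $B$, Algorithm 2 satisfies*
$$\max\{R_T,D_T\}=O\big(\sqrt{KT}\,\ln^{3/2}(UT)\big).$$
*Its only inputs are $U,N,T$ and $\beta$.*

*Proof:* See Appendix C. ∎

The saving over $UN$ is large when $B\ll N\ll U$. For example, $U=N^2$ and $B=1$ give $K=O(N^2\ln N)$, whereas $UN=N^3$. The particular ratios proposed in [1] sum to $N$ unless they are truncated. In that case $K$ has order $UN$.

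### B. Lower Bound

The next theorem shows that every term of $K$ is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $U\ge\max\{N,2\}$, $B\in[0,N]$ and $T\ge T_0(U,N,B)$. For every scheduler, some feasible instance with load at most $B$ satisfies*
$$\max\{R_T,D_T\}\ge c\sqrt{KT}.$$
*This holds even with independent Bernoulli rewards and delivery known to be reliable.*

*Proof:* See Appendix D. ∎

Thus, for long horizons, the minimax value of $\max\{R_T,D_T\}$ is $\sqrt{KT}$ up to a factor $O(\sqrt{\ln U})$ when delivery probabilities are known. When they are unknown, the factor is $O(\ln^{3/2}(UT))$.

### C. Logarithmic Regret

Let $\Delta$ be the difference between $\mathrm{OPT}$ and the best value of a nonoptimal vertex of $\mathcal F$, with $\Delta=1$ if there is no such vertex. This is the usual gap for bandits over a polytope [12], except that ties are allowed.

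**Theorem 4.** *Suppose the load is at most $B$.*

*(a) With known delivery probabilities, Algorithm 3 uses a policy in $\mathcal F$ in every round and satisfies*
$$R_T=O\big(K\ln(UT)/\Delta\big),\qquad D_T\le\sqrt{T\ln U}.$$

*(b) With unknown delivery probabilities, Algorithm 4 satisfies $\max\{R_T,D_T\}=O(\sqrt{KT}\ln^2(UT))$. If $\Delta_{\min}>0$, then for all $T$ beyond an instance-dependent threshold it also satisfies*
$$R_T\le C\,\frac{(U+N^2)\ln(UT)}{\Delta_{\min}},$$
*where $C$ is an absolute constant.*

*Proof:* See Appendix E. ∎

Part (b) uses the model and the gap of (1), with no hypothesis on queue lengths. It reduces the coefficient of $\ln T$ from order $V^2UN\Delta_{\max}/(\Delta_{\min}-Q_{\max}-\varepsilon)^2$ to order $(U+N^2)/\Delta_{\min}$. When $\mathrm{OPT}<\mu^\star$, part (b) trades a sublinear deficit for reward. Part (a) makes no such trade.

Part (a) has the optimal order at high load. Let $U\ge2N$, let delivery be reliable, and give $N-1$ clients ratio $1$ and reward $1$ on all channels. A scheduler restricted to $\mathcal F$ then faces an ordinary bandit with $N(U-N+1)$ arms. If its regret is subpolynomial on all instances, the Lai–Robbins bound [13] gives regret $\Omega(UN\ln T/\Delta)$ when one Bernoulli arm has mean $1/2+\Delta\le3/4$ and the others have mean $1/2$. We do not claim that part (a) is optimal at intermediate loads.

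## VI. Conclusion

We have determined the minimax rate of max-min client scheduling under participation constraints, up to logarithmic factors and for long horizons. The effective dimension grows from order $U+N^2$ to order $UN$ as the required participation fills the channels. We have also obtained logarithmic regret without assuming short queues. It remains open to close the logarithmic gaps and to achieve Theorem 4(a) in polynomial time.

## Appendix A: Proof of Lemma 1

**Construction.** Order the matchings by value, and draw $a\sim p$ by inverse transform from a uniform $\xi\in(0,1]$. Then $f(a)$ is nondecreasing in $\xi$.

Independently *mark* the link of each client $i\in a$ with probability $\min\{1,\beta_i/g_i(p)\}$, taken as $0$ if $g_i(p)=0$. The marked links give client $i$ delivery rate $\min\{g_i(p),\beta_i\}$. Since $g_i(p)\ge\mathbb P(i\in a)\min_js_{ij}$, the expected number of marked links is at most $B$.

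With probability $1/2$, keep $a$. Otherwise draw $z$ uniformly from $\mathbb Z_U$, and propose client $i=j+z\pmod U$ for each channel $j$. Replace the current link on channel $j$ by $(i,j)$ if
$$\text{the current link is unmarked},\qquad i\notin a,\qquad \mu_{ij}\ge f(a).$$
The proposed clients are distinct, so the result is a matching. It keeps all marked links and has value at least $f(a)$. Its law $q$ therefore satisfies the first two claims. Moreover, $q_e\ge p_e/2$.

**Bound on one layer.** For $l\ge1$, let *layer $l$* be the event $2^{-l}<\xi\le2^{1-l}$. Let $b_l$ be the expected number of marked links given this event.

Fix $l$ and condition on layer $l+1$. Call a client *busy* if it belongs to $a$ with conditional probability above $1/4$. Call a channel *busy* if its link is marked with conditional probability above $1/4$. There are at most $4N$ busy clients and $4b_{l+1}$ busy channels. The set $X_l$ of links with a busy endpoint thus satisfies
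$$|X_l|\le4N^2+4Ub_{l+1}.$$

Suppose $e=(i,j)\notin X_l$ occurs in $a$ on layer $l$. Then $\mu_e\ge f(a)$ throughout layer $l+1$. Given layer $l+1$, with probability at least $1/2$, client $i$ is absent and channel $j$ is unmarked. In that case $e$ is inserted with probability $1/(2U)$. Hence $q_e\ge2^{-l}/(8U)$.

Using $q_e\ge p_e/2$ on $X_l$, we obtain
$$\mathbb E\Big[\mathbb 1\{\text{layer }l\}\max_{e\in a}q_e^{-1}\Big]\le8U+2|X_l|\le8(U+N^2+Ub_{l+1}).$$

**Summation.** The Cauchy–Schwarz inequality on each layer gives
$$W(p,q)\le\sqrt8\Big((1+\sqrt2)\sqrt{U+N^2}+\sqrt U\sum_{l\ge1}\sqrt{2^{-l}b_{l+1}}\Big).$$
If $B=0$, the last sum vanishes. Otherwise split it at $l_0=\lceil\log_2(N/B)\rceil\le\frac32\ln(eN/B)$. Since $\sum_l2^{-l}b_{l+1}\le2B$ and $b_l\le N$, the sum is at most
$$\sqrt{2Bl_0}+(1+\sqrt2)\sqrt{N2^{-l_0}}\le4.2\sqrt{B\ln(eN/B)}.$$
Finally, $8\big((1+\sqrt2)^2+4.2^2\big)<14^2$, so $W(p,q)\le14\sqrt K$. ∎

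## Appendix B: Proofs of Lemma 3 and Theorem 1

**Accuracy.** Write $n=n_k\le T$ and $L=L_k\ge1$. We claim that, with probability at least $1-\delta_k$,
$$\max\{|\hat\mu_e-\mu_e|,|\hat s_e-s_e|\}\le3\sqrt{\frac{L}{n(q_e+1/T)}}\quad\text{for all }e.\tag{3}$$
If $nq_e\le8L$, the right side is at least $1$.

Otherwise, Chernoff's inequality gives at least $nq_e/2$ samples of $e$, except with probability $e^{-L}$. The draws in the phase are independent of its observations. Conditional on such draws, Hoeffding's inequality bounds both errors by $\sqrt{L/(nq_e)}$, except with probability $4e^{-L}$. Since $q_e\ge1/T$ in this case, a union bound proves (3).

The errors in $F(p)$ and in each $g_i(p)$ are at most the expectation, over $a\sim p$, of the largest error on a link of $a$. They are therefore at most $3\sqrt{L/n}\,W(p,q)$, which gives (2).

**Inclusions.** The inclusions hold for $k=0$. Suppose they hold for $k$ and phase $k$ is accurate. The set $\mathcal V_k$ contains a minimizer $p^\star$ of $\Phi$, and the estimation error on $\mathcal V_k$ is at most $\epsilon_k/16$. Each empirical gap is thus within $\epsilon_k/8$ of the true gap. For $p\in\mathcal V_k$, it follows that
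$$p\text{ survives}\ \Rightarrow\ \gamma(p)\le\epsilon_k/2,\qquad
p\text{ is removed}\ \Rightarrow\ \gamma(p)>\epsilon_k/4.\tag{4}$$
This proves the inclusions for $k+1$.

To bound $\omega_k$, take $q$ from Lemma 2 with $\epsilon=\epsilon_k$. The policy $(q+p^\star)/2$ lies in $\mathcal C_{\epsilon_k/2}\subseteq\mathcal V_k$, and its marginals are at least half those of $q$. Hence $\omega_k\le14\sqrt{2K}+1\le21\sqrt K$. This proves Lemma 3.

**Deficit.** For any scheduler, let $q^t$ be the conditional law of $a(t)$ given the past. Put $M_i=\sum_t(g_i(q^t)-\mathbb 1_i(t))$. Hoeffding's lemma gives $\mathbb Ee^{xM_i}\le e^{x^2T/8}$, so $\mathbb E\max_i[M_i]^+\le\sqrt{T\ln(U+1)/2}$. Therefore
$$D_T\le\mathbb E\sum_tv(q^t)+\sqrt{T\ln U}.\tag{5}$$
In Theorem 1, every $q^t$ is feasible, so the sum vanishes.

**Regret.** The sets $\mathcal V_k$ are nested. If the first inaccurate phase is $k$, every later round still has regret at most $\epsilon_k$. By Lemma 3,
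$$R_T\le\sum_k\epsilon_k\min\{T,O(KL_k/\epsilon_k^2)\}+T\sum_k\epsilon_k\delta_k .$$
The second term equals $\sum_k\min\{T2^{-k},2^k\}\le4\sqrt T$.

For the first term, put $\bar\epsilon=\sqrt{K\ln U/T}$. Phases with $\epsilon_k<\bar\epsilon$ contribute at most $2T\bar\epsilon$. If $\epsilon_k=x\bar\epsilon$ with $x\ge1$, then $1/\delta_k=x^2K\ln U$, so $L_k=O(\ln U+\ln x)$. This phase contributes $O(K(\ln U+\ln x)/(x\bar\epsilon))$. The values of $x$ grow geometrically, so the total is $O(\sqrt{KT\ln U})$. ∎

## Appendix C: Proof of Theorem 2

At most $T$ phases are completed, so all of them are accurate except with probability $1/T$. The exceptional event adds at most $1$ to $R_T$ and to the sum in (5). Assume from now on that all phases are accurate.

**One test.** If $\theta\le\mathrm{OPT}$, then $\min\Phi=0$ and the test cannot reject. If a test does not reject after phase $k$, then $\min\Phi\le\epsilon_k/8$. By Lemma 3, a policy played in phase $k$ therefore has $\Phi\le2\epsilon_k$. A policy returned in stage $m$ has $\Phi\le2\epsilon_m$.

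The final accepted threshold of stage $m$ is $u_m-\epsilon_m$. The value $u_m$ either was rejected or equals $u_{m-1}$. By induction, for all $m\ge0$,
$$\mathrm{OPT}\le u_m\le1,\qquad F(p^{(m)})\ge u_m-3\epsilon_m,\qquad v(p^{(m)})\le2\epsilon_m.\tag{6}$$

**Compensation.** Every integer $x$ tested in stage $m$ is either $1$ or at most twice a rejected integer $x'$. Rejection implies $x'\epsilon_m<u_{m-1}-\mathrm{OPT}$. Each tested threshold therefore satisfies
$$\theta+u_{m-1}\ge2\,\mathrm{OPT}-\epsilon_m .$$
Pair a test round with policy $q$, in phase $k\le m-1$, with the following round from $p^{(m-1)}$. By (6),
$$F(q)+F(p^{(m-1)})\ge\theta-2\epsilon_k+u_{m-1}-3\epsilon_{m-1}\ge2\,\mathrm{OPT}-6\epsilon_k .$$
Also, $v(q)+v(p^{(m-1)})\le4\epsilon_k$.

**Summation.** Put $L=\ln(5UNT^2)$. Consider a test of $t$ rounds together with its paired rounds. Its contribution to the regret and to $\sum v$ is at most
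$$6\sum_k\epsilon_k\min\{t,O(KL/\epsilon_k^2)\}=O(\sqrt{KLt}).$$

Stage $m$ has at most $2m+1$ tests, because $x=2^m$ gives $\theta\le0$. A completed stage $m$ lasts at least $4^{m-1}$ rounds, because $\omega_k\ge1/\sqrt2$. There are thus $O(\ln^2T)$ tests, of total length at most $T$.

By the Cauchy–Schwarz inequality, they contribute $O(\sqrt{KLT}\ln T)$. A final unpaired round adds at most $1$. Inequality (5) completes the proof. ∎

## Appendix D: Proof of Theorem 3

All rewards below are independent Bernoulli variables, and $s_e=1$. Unspecified means are zero.

We use the standard change of measure [14]. If two instances differ on one link, the relative entropy between their histories is the expected number of uses of that link in the first instance, times the relative entropy of its two reward laws.

### 1) The terms $U$ and $N^2$

Take $\beta=0$. We choose *support* links of mean $1$ and a set $Z$ of further links with positive means. Every matching of positive value will contain exactly one link of $Z$, and every link of $Z$ will lie in such a matching. There are two constructions.

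- Join $N-1$ clients to $N-1$ distinct channels by one support link each. Let $Z$ join all other clients to the last channel. Then $|Z|=U-N+1$.
- Put $n=\lceil(N+1)/2\rceil$ and $n'=N+1-n$. Give $n-1$ clients support links to all of a set $J$ of $n$ channels. Give a set $I$ of $n'$ other clients support links to all of the remaining $n'-1$ channels. Let $Z=I\times J$.

One of them has $|Z|-1\ge(U+N^2)/17$. Use that one, and put $\eta=\sqrt{(|Z|-1)/(32T)}$. For large $T$, we have $\eta\le1/(8N)$.

Give one link $e_0\in Z$ mean $1/2+\eta$, and give the others mean $1/2$. A round then costs at least $\eta$ for each link of $Z\setminus\{e_0\}$ that it uses. If the expected total number of these uses is at least $T$, then $R_T\ge\eta T$.

Otherwise, some such link is used at most $T/(|Z|-1)$ times in expectation. Raise its mean to $1/2+2\eta$. The relative entropy of the histories is at most $16\eta^2T/(|Z|-1)=1/2$, so their total variation distance is at most $1/2$.

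Let $Y$ count the rounds whose matching has positive value and contains $e_0$. The two regrets are at least $\eta\,\mathbb E(T-Y)$ and $\eta\,\mathbb E'Y$, so their sum is at least $\eta T/2$. This proves a lower bound $\Omega(\sqrt{(U+N^2)T})$.

### 2) Instances for the load term

If $B=0$, $U<4N$ or $N<4096$, then $K=O(U+N^2)$ and we are done. Otherwise put
$$H=\max\Big\{1,\Big\lfloor\tfrac12\log_2\frac N{\max\{B,1\}}\Big\rfloor\Big\}.$$
Since $B\ln(eN/B)\le1+4BH$, it suffices to prove a lower bound $\Omega(\sqrt{UBHT})$.

Let $n=\lfloor N2^{-H-1}\rfloor$, which is at least $\max\{16,B/8\}$. For $l=1,\dots,H$, choose disjoint channel sets $J_l$ of size $n_l=2^ln$. Define
$$w_l=\frac B{8Hn_l},\qquad\alpha_l=\sum_{l'\ge l}w_{l'}\le2w_l,\qquad h=\frac1{4H},\qquad\theta_l=\frac34-lh,$$
and let $\theta_0=3/4$. Note that $\alpha_1\le\min\{1,B/4\}$. There are three kinds of clients.

- **Fillers.** There are $N$ of them, with ratio $0$ and mean $\theta_0$ on every channel.
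- **Anchors.** For each $l$, there are $n_l-1$ anchors with ratio $\alpha_l$ and mean $\theta_l$ on $J_l$. For each $l<H$, one more anchor has ratio $\alpha_{l+1}$ and mean $\theta_{l+1}$ on $J_l$. Let $S_l$ be the set of anchors whose nonzero mean is $\theta_l$.
- **Probes.** The remaining $u\ge U/2$ clients have ratio $b=\alpha_1/u$. A probe has mean $\theta_l-\eta_l$ on $J_l$, where
$$\eta_l=\frac1{20}\sqrt{\frac{un_l}{w_lT}} .$$
Each probe may have one *special* channel. If this channel lies in $J_l$, the mean there is raised to $\theta_l$.

Take $T$ large enough that every $\eta_l\le1/4$. The load is at most $\sum_ln_l\alpha_l+\alpha_1\le B/2$.

Let $f_0$ be the value function with all $\eta_l$ replaced by zero. Call a matching *regular of level $l$* if it has $f_0$-value $\theta_l$ and contains $S_1,\dots,S_l$. A regular matching of level $0$ contains only fillers.

At level $l\ge1$, the anchors fill $J_1,\dots,J_{l-1}$ and all but one channel of $J_l$. Such a matching therefore contains at most one probe, and that probe is on $J_l$. Conversely, any probe on any channel of $J_l$ extends to a regular matching of level $l$.

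### 3) Regret decomposition

Let $u_l$ be the number of probes with a special channel in $J_l$, and put $z_l=\min\{w_l,bu_l\}$.

Consider a policy that plays level $l\ge1$ with probability $w_l$, always with a probe, and otherwise plays level $0$. Assign mass $z_l$ of level $l$ evenly to its $u_l$ special links. Distribute the remaining mass so that each probe receives $b$, which is possible because $ub=\sum_lw_l$. This policy is feasible, so
$$\mathrm{OPT}\ge\theta_0-h\sum_l\alpha_l-\sum_l\eta_l(w_l-z_l).\tag{7}$$

Give each anchor in $S_l$ the price $h/|S_l|$, and let $\lambda(a)$ be the total price of a matching. The prices sum to $1/4$, and
$$\mathbb E\sum_t\lambda(a(t))\ge hT\sum_l\alpha_l-D_T/4 .$$
A regular matching has $f_0+\lambda=\theta_0$. An irregular matching has $f_0+\lambda\le\theta_0-h/N$. Indeed, either $f_0=0$, or $f_0=\theta_l$ and the matching's anchors form a proper subset of $S_1\cup\dots\cup S_l$.

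Let $X$ count the irregular rounds. Let $\sigma_l$ count the regular rounds of level $l$ that contain a probe, and let $\nu_l$ count those in which the probe uses its special channel. Combining the last three observations with (7) gives
$$R_T+\frac{D_T}4\ge\frac hN\,\mathbb EX+\sum_l\eta_l\big(\mathbb E\sigma_l-w_lT+z_lT-\mathbb E\nu_l\big).\tag{8}$$

Suppose, for a contradiction, that $R_T,D_T\le\sqrt{UBHT}/500$ for every choice of special channels. For the rest of this appendix, constants in $O(\cdot)$ may depend on $U,N,B$, but on nothing else.

Since $\eta_lT=O(\sqrt T)$, inequality (8) gives $\mathbb EX=O(\sqrt T)$.

Let $\rho_l$ count the regular rounds of level at least $l$. The demand of an anchor in $S_l$ gives $\mathbb E\rho_l\ge\alpha_lT-O(\sqrt T)$. On the other hand, $\sum_tf(a(t))\le\theta_0T-h\sum_l\rho_l$. With (7) and the assumed regret bound, this gives $\sum_l\mathbb E\rho_l\le T\sum_l\alpha_l+O(\sqrt T)$. Hence $\mathbb E\rho_l=\alpha_lT+O(\sqrt T)$ for every $l$, and so $\mathbb E\sigma_l\le w_lT+O(\sqrt T)$.

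Let $T_i$ count the uses of probe $i$. We have $\sum_iT_i\le\sum_l\sigma_l+NX$ and $\mathbb E[bT-T_i]^+\le D_T$. Since $ub=\sum_lw_l$, it follows that
$$\mathbb E\sigma_l=w_lT+O(\sqrt T),\qquad\sum_i\mathbb E[T_i-bT]^+=O(\sqrt T).\tag{9}$$

### 4) Averaging over the special channels

Choose the special channels independently across probes. A probe has none with probability $1/2$. It has each given channel of $J_l$ with probability
$$\pi_l=\frac{w_l}{2\alpha_1n_l}\le\frac1{64}.$$
Let $\overline{\mathbb E}$ denote expectation that includes this choice.

The variable $u_l$ is binomial with mean at least $u2^{-H-1}\ge1$. Thus $Y_l=bu_l/w_l$ has mean $1/2$ and second moment at most $1/2$. The inequality $\min\{1,y\}\ge y-y^2/4$ gives
$$\overline{\mathbb E}z_l\ge3w_l/8.\tag{10}$$

Fix $l$. In the sums below, $i$ ranges over probes and $j$ over $J_l$. Let $T_{ij}$ count the uses of $(i,j)$. Let $x_{ij}$ be its expectation conditional on $i$ having no special channel. By (9), for large $T$,
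$$\sum_{i,j}x_{ij}\le2\,\overline{\mathbb E}(\sigma_l+NX)\le3w_lT .$$

Compare this conditional law with the law conditional on $j$ being special for $i$. Include the other probes' special channels in both laws. The relative entropy is at most $6\eta_l^2x_{ij}$, so the total variation distance is at most $\eta_l\sqrt{3x_{ij}}$ by Pinsker's inequality.

Apply this bound to $\min\{T_{ij},bT\}$, and use (9) for the excess over $bT$. With the Cauchy–Schwarz inequality and $\pi_lb=w_l/(2un_l)$, we obtain
$$\overline{\mathbb E}\nu_l\le\pi_l\sum_{i,j}\Big(x_{ij}+bT\eta_l\sqrt{3x_{ij}}\Big)+O(\sqrt T)
\le\Big(\frac3{64}+\frac3{40}\Big)w_lT+O(\sqrt T).\tag{11}$$
The coefficient is less than $1/8$. Substituting (9)–(11) into the average of (8) yields
$$\overline{\mathbb E}\Big(R_T+\frac{D_T}4\Big)\ge\frac T4\sum_l\eta_lw_l-O(1)\ge\frac{\sqrt{UBHT}}{320}-O(1).$$
Our supposition bounds the left side by $\sqrt{UBHT}/400$. This is a contradiction for large $T$. ∎

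## Appendix E: Proof of Theorem 4

**Part (a).** Every policy played is a mixture of vertices of $\mathcal F$, so (5) bounds the deficit. Inaccurate phases add at most $1$ to the expected regret. Assume that all phases are accurate.

We show by induction that a qualifying mixture exists in each phase. Suppose this holds before phase $k$. Then (4) applies to every earlier phase. Each vertex in $\mathcal V_k$ therefore has $\gamma\le\epsilon_k$, and each removed vertex with charge $\chi$ has $\chi/4<\gamma\le\chi$.

Take $q$ from Lemma 2 with $\epsilon=\epsilon_k$, and decompose it into vertices. Since $\gamma$ is affine, its mean charge is at most $4\gamma(q)\le4\epsilon_k$. This mixture qualifies. Conversely, any qualifying mixture has regret at most $\epsilon_k+4\epsilon_k$ per round.

If $\epsilon_k<\Delta$, then $\mathcal V_k$ consists exactly of the optimal vertices. Lemma 2 with $\epsilon=0$ supplies a qualifying mixture of charge zero, so the phase has no regret. Consequently,
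$$R_T\le1+5\sum_{k:\epsilon_k\ge\Delta}\epsilon_kn_k=O\big(K\ln(UT)/\Delta\big).$$

**Part (b).** Step 1 of Algorithm 4 contributes at most $\sqrt T$ to the regret and to the deficit. If its phases are accurate, a sole survivor is an optimal matching, and Step 2 has nonpositive regret. Inaccuracy adds at most $1$ in expectation. The deficit of Step 2 is at most $\sqrt T\ln^2(UT)+1$ by its stopping rule. Theorem 2 covers Step 3, and the first claim follows.

Now let $\Delta_{\min}>0$. Apply the proof of part (a) with $\beta=0$, so that $K=U+N^2$ and $\Delta=\Delta_{\min}$. When the phases are accurate, Step 1 isolates $a^\star$ within $O((U+N^2)\ln(UT)/\Delta_{\min}^2)$ rounds. For large $T$, this is less than $\lfloor\sqrt T\rfloor$. The regret of Step 1 against $\mu^\star\ge\mathrm{OPT}$ is $O((U+N^2)\ln(UT)/\Delta_{\min})$.

If $a^\star$ is feasible, Hoeffding's maximal inequality shows that Step 2 stops early with probability at most $U\exp(-2\ln^4(UT))\le1/T$. Steps 2 and 3 then add at most $1$ to the regret.

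If $a^\star$ is infeasible, its uniqueness gives $\mathrm{OPT}<\mu^\star$. For large $T$, Step 2 lasts at least $\sqrt T\ln^2(UT)$ rounds. Steps 2 and 3 together then have regret at most
$$-(\mu^\star-\mathrm{OPT})\sqrt T\ln^2(UT)+O\big(\sqrt{KT}\ln^{3/2}(UT)\big),$$
which is negative for large $T$. ∎
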